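# Balanced Hypergraph Cuts with Submodular Balancing Functions – The Total Variation Relaxation with a Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal balanced cut of a hypergraph is the minimum of a continuous ratio built from the total variation, but this identity does not say how to come close to the minimum. We show that for every symmetric submodular balancing function the minimum can be approximated within $O(n^{3/10})$ in randomized polynomial time, whatever the size of the hyperedges. Even in the special case of Red-Blue Set Cover, this improves on the known exponent $1/3$. The main tool is a representation of cuts by trees of constant depth which does not depend on the balancing function.

## 1 Introduction

Clustering on a hypergraph is commonly posed as the minimization of $\mathrm{cut}(C)/\hat S(C)$, where the balancing function $\hat S$ expresses which partitions are desirable. Hein, Setzer, Jost and Rangapuram [1, Theorem 4.1] proved that this problem has the same optimal value as the ratio of the total variation and the Lovász extension of $\hat S$, and that thresholding loses nothing. For submodular $\hat S$ they minimize the ratio by the descent method RatioDCA [2]. They give no bound on the quality of the resulting cut.

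Known guarantees are of two kinds. The first kind concerns denominators built from vertex weights or pairs of vertices. Here Cheeger-type cuts can be approximated within $O(\sqrt{\log n})$ [3, 4], or within $O(\log n)$ by flows [5], and general submodular numerators are treated in [6]. The second kind allows richer denominators but restricts the hyperedges. If $\hat S$ is itself a hypergraph cut, the factor in [7] grows linearly with the size of the hyperedges. If all hyperedges share a vertex and $\hat S$ is monotone on the sets avoiding it, then [8] gives $O(\sqrt n\log n)$. For two special cases of this setting, Red-Blue Set Cover and Minimum $k$-Union, the factors $\tilde O(n^{1/3})$ [9] and $O(n^{1/4+\delta})$ [10] are known. We are not aware of a published sublinear factor for the general problem.

In this paper, we strengthen the theorem of [1] for all submodular balancing functions: a point within $O(n^{3/10})$ of the minimum can be computed in polynomial time. Section 2 introduces purchase trees and states how they represent cuts. Section 3 derives the guarantee from this representation. The trees are constructed for unions of sets in Section 4, which is where the exponent arises, and for general cuts in Section 5. Section 6 gives applications and a conditional lower bound with exponent $1/4$.

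## 2 Purchase Trees on Hypergraphs

We first fix the notation and list the results we use. Then we define the trees.

### 2.1 Cuts and Balancing Functions

Let $H=(V,E,w)$ be a hypergraph with $n$ vertices and positive weights. A set $C$ *cuts* an edge which meets both $C$ and its complement, and $\mathrm{cut}(C)$ is the total weight of these edges. The hypergraph $H[U]$ consists of the edges contained in $U$, and $\mathrm{cut}_U(C)$ is the cut of $C\cap U$ in $H[U]$.

A *balancing function* is a symmetric submodular function $\hat S\not\equiv0$ with $\hat S(\emptyset)=0$, given by a value oracle. It is non-negative and subadditive. Submodularity applied to $C$ and $V\setminus C'$ gives
$$\hat S(C\triangle C')\le \hat S(C\setminus C')+\hat S(C'\setminus C)\le \hat S(C)+\hat S(C').\tag{1}$$
With $S$ the Lovász extension of $\hat S$, the relaxation of [1] is
$$Q(f)=\frac{\sum_{e\in E}w_e(\max_{i\in e}f_i-\min_{i\in e}f_i)}{S(f)},\qquad \min_f Q(f)=\min_C\frac{\mathrm{cut}(C)}{\hat S(C)}.\tag{2}$$
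The minima run over arguments with positive denominator.

We assume that $n$ exceeds a large constant and put
$$\varepsilon=1/20000,\qquad \lambda=n^{\varepsilon},\qquad \rho=n^{127/424+\varepsilon}.$$
Note that $127/424+6\varepsilon<3/10$ and $\rho^4>8n$. We write $x\lesssim y$ for $x\le(\log n)^{O(1)}y$. "With high probability" (whp) means with probability $1-n^{-c}$, for a constant $c$ large enough for a union bound over the polynomially many events below.

We use three known results.

- **(F1)** Submodular functions can be minimized in polynomial time [12].
- **(F2)** For positive, polynomially bounded integer edge weights and vertex weights $\nu$, the minimum of $\mathrm{cut}(C)/\min\{\nu(C),\nu(V\setminus C)\}$ can be approximated whp within $\kappa=O(\log n)$ in polynomial time [5].
- **(F3)** A reweighted subhypergraph with $O(n\log n)$ edges which preserves all cuts up to a constant factor can be computed whp in polynomial time [13].

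### 2.2 Purchase Trees

**Definition 2.1.** A *purchase tree* is a rooted tree in which every node $x$ carries a set $E_x\subseteq E$, and every leaf also carries a set of vertices, its *atom*. We require that

- any two atoms are equal or disjoint;
- every edge cut by the atom of a leaf is carried by some node on the path from the root to that leaf.

For a set $L$ of leaves, $V(L)$ is the union of their atoms, and $\mathrm{cost}(L)$ is the sum of $w(E_x)$ over the nodes $x$ on the paths from the root to $L$, each counted once.

Thus every union of atoms of $L$ has cut at most $\mathrm{cost}(L)$. The following converse is proved in Section 5.

**Proposition 2.1.** *Let $H$ have at most $n$ vertices and integer weights of total $n^{O(1)}$, and let $\beta>0$. In randomized polynomial time one can construct $M\lesssim1$ purchase trees of constant depth with the following property. For every fixed $C$ with $\mathrm{cut}(C)\le\beta$, whp there are sets of leaves $L_1,\dots,L_M$, one in each tree, such that*
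$$C=V(L_1)\triangle\cdots\triangle V(L_M),\qquad \mathrm{cost}(L_j)\lesssim\lambda^5\rho\beta .$$

## 3 Balanced Cuts with a Guarantee

On a purchase tree we can replace $\hat S$ by a monotone function, using the random halving of [14]. Let $g(L)$ be the expected value of $\hat S(R)$, where $R$ is the union of a uniformly random subfamily of the distinct atoms of $L$.

**Lemma 3.1.** *The function $g$ is monotone and submodular. Every union $C$ of atoms of $L$ satisfies $\hat S(C)\le2g(L)$.*

*Proof.* As a function of the family of atoms, $g$ is an average of submodular functions. The set $R'=V(L)\setminus R$ has the same distribution as $R$. For a further atom $W$, (1) gives
$$\hat S(R\cup W)+\hat S(R'\cup W)\ge\hat S(R)+\hat S(R'),$$
so $g$ is monotone. A monotone submodular function keeps both properties when elements are duplicated, so they hold on sets of leaves. Finally, $\hat S(V(L))\le \hat S(R)+\hat S(R')$ gives $\hat S(V(L))\le 2g(L)$, and monotonicity extends this to all unions. ∎

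We optimize $g$ by the recursive greedy method of [15, 16]. Write $g(L\mid B)=g(L\cup B)-g(B)$, and let $\mathrm{cost}_x$ be the cost within the subtree rooted at $x$.

> **Algorithm 1: Greedy$(x,B,\theta)$**
> 1. If $x$ is a leaf, let $L=\{x\}$. Otherwise start with $L=\emptyset$. As long as Greedy$(y,B\cup L,2\theta)$ succeeds for some child $y$, add its output to $L$.
> 2. Succeed with output $L$ if $g(L\mid B)>\theta\,\mathrm{cost}_x(L)$. Otherwise fail.

Every success adds a new leaf, so the running time is polynomial for constant depth.

**Lemma 3.2.** *If Greedy$(x,B,\theta)$ fails and $x$ has height $h$, then $g(L^*\mid B)\le2^h\theta\,\mathrm{cost}_x(L^*)$ for every set $L^*$ of leaves in the subtree of $x$.*

*Proof.* This is clear for a leaf. At an inner node, summing over the successful calls gives $g(L\mid B)\ge2\theta(\mathrm{cost}_x(L)-w(E_x))$. Together with the failure in step 2, this yields $g(L\mid B)\le2\theta w(E_x)$. Let $L^*\neq\emptyset$, and let $L_y^*$ be its part in the subtree of the child $y$. The last call to every child failed, so by induction
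$$g(L^*\mid B)\le g(L\mid B)+\sum_y g(L^*_y\mid B\cup L)\le2\theta w(E_x)+2^h\theta\sum_y\mathrm{cost}_y(L^*_y).\qquad∎$$

**Theorem 3.1.** *There is a randomized polynomial-time algorithm which, given a weighted hypergraph on $n$ vertices and a symmetric submodular balancing function $\hat S$, returns whp a set $C$ with*
$$\frac{\mathrm{cut}(C)}{\hat S(C)}=Q(\mathbf 1_C)\le O(n^{3/10})\,\min_{f}Q(f).$$

*Proof.* By (2) we may compare with an optimal set. If the optimum is zero, subadditivity shows that a connected component attains it. So assume it is positive.

Apply (F3), and guess the weight $w^*$ of the heaviest edge cut by an optimal set. Contract all heavier edges, which keeps $\hat S$ symmetric and submodular. Replace every other weight by $\lceil|E|w_e/w^*\rceil$. Up to the common scale $|E|/w^*$, no cut decreases and the optimal cut at most doubles. So we may assume integer weights of total $n^{O(1)}$.

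Let $C^*$ be optimal for this instance. Guess the integer $\beta=\mathrm{cut}(C^*)\geq1$ and apply Proposition 2.1. By (1) and Lemma 3.1, one of the trees has a set of leaves $L^*$ with
$$g(L^*)\ge\hat S(C^*)/(2M),\qquad \mathrm{cost}(L^*)\lesssim\lambda^5\rho\beta.$$
Let $\gamma=\max_v\hat S(\{v\})$. Since $\gamma/w(E)\le\hat S(C^*)/\beta\le n\gamma$, we can guess $\theta=\hat S(C^*)/(n^{3/10}\beta)$ up to a factor of two. By Lemma 3.2, Greedy succeeds at the root with $B=\emptyset$ and returns $L$ with $g(L)>\theta\,\mathrm{cost}(L)$.

The random union $R$ has $\mathrm{cut}(R)\le\mathrm{cost}(L)$. Its value $\hat S(R)$ has mean $g(L)$ and is at most $2g(L)$, so it is at least $g(L)/2$ with probability at least $1/3$. In that case its ratio is at most $2/\theta$. We draw $O(\log n)$ such sets for every guess and every tree, and return the best.

It remains to evaluate $g$. The values of $\hat S$ lie in $[0,n\gamma]$, and $\theta\ge\gamma/n^{O(1)}$. For a tree with $N$ nodes, polynomially many samples therefore give each required value whp up to $\pm\theta/(10N)$. We store and reuse the estimates. The proof of Lemma 3.2 then incurs two estimation errors per node, less than $\theta$ in total. If we charge one extra unit of cost to the root, the errors change the bounds above only by constant factors. ∎

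RatioDCA never increases $Q$ [2], so it inherits the guarantee when started at $\mathbf 1_C$. Some assumption on $\hat S$ is necessary. For a function which is nonzero on a single hidden bipartition, polynomially many queries give no finite factor.

## 4 Trees for Unions of Sets

Suppose we have at most $n$ *items* $v$, each with a set $N(v)\subseteq E$. A *covering tree* is defined like a purchase tree, except that leaves carry items, and the path to a leaf with item $v$ must carry all of $N(v)$. An item may occur at many leaves. Below, a leaf always carries the part of $N(v)$ which is not carried above it.

Fix $b>0$ and a set $D\subseteq E$ with $w(D)\le b$. The algorithm knows $b$ but not $D$. An item is *good* if $N(v)\subseteq D$. We discard all items with $w(N(v))>b$.

**Proposition 4.1.** *In randomized polynomial time one can construct a covering tree of constant depth in which whp all good items can be covered at total cost $\lesssim\rho b$.*

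The basic moves come from the log-density method [17, 10]: buy the edges of high degree, restrict to the items containing one edge, and pass to neighbors of neighbors. The first two also underlie [9]. Unlike in Minimum $k$-Union, it is not enough to find some large family with a small union, since the balancing function may give it no value. We have to cover the good items themselves.

### 4.1 Labels

Fix a unit of cost $\omega\in[b/n,b]$. The next lemma makes an item cheap or gives it a label, in such a way that the good items use few labels.

**Lemma 4.1.** *Let a set $J$ of items be given with at most two partitions, and let each class $G$ have a budget $a_G>0$. One can compute edge sets $Y_G$ with $w(Y_G)\lesssim a_G\omega$, and labels for some of the items, such that whp*

1. *every unlabeled item $v$ satisfies $w(N(v)\setminus\bigcup_{G\ni v}Y_G)\le\omega$;*
2. *every label occurs $\lesssim1+|G|/a_G$ times in $G$;*
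3. *the good items have at most $\ell$ different labels, where $\ell=\Theta((b/\omega)\log n)$.*

*Proof.* Start with all $Y_G$ empty and all items active, and proceed in rounds. Let $N_v=N(v)\setminus\bigcup_{G\ni v}Y_G$ at the start of a round. Active items with $w(N_v)\le\omega$ retire without a label. Then add to $Y_G$ every edge $e$ with
$$\sum_{v\in G\text{ active},\ e\in N_v}\frac1{w(N_v)}>\frac{|G|}{a_G\omega}.$$
The left sides, weighted by $w_e$, sum to at most $|G|$. So the added weight is at most $a_G\omega$. An active item which keeps at least half of the weight of $N_v$ is now frozen, and $N_v^\circ$ denotes the part it keeps. The other items lose half of their weight, so there are $O(\log n)$ rounds. Frozen items have $w(N_v^\circ)>\omega/2$, and for all $e$ and $G$,
$$\sum_{v\in G\text{ frozen},\ e\in N^\circ_v}\frac1{w(N_v^\circ)}\lesssim\frac{|G|}{a_G\omega}.\tag{3}$$

Give each edge independently a Poisson number of tokens with mean $c\,w_e\log n/\omega$, for a large constant $c$. Whp $D$ has at most $\ell$ tokens and every $N_v^\circ$ has at least $w(N_v^\circ)/\omega$. Each frozen item independently takes a uniformly random token of $N_v^\circ$ as its label. This gives the third claim. By (3), a token is taken in expectation $\lesssim|G|/a_G$ times in $G$, and the Chernoff bound gives the second claim. ∎

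### 4.2 Improving the Exponent

A covering tree *serves* a set $A$ if it covers some nonempty $A'\subseteq A$ at cost $\lesssim\omega|A'|$. The hidden factor is fixed for each construction. A polynomial-time construction $J\mapsto\mathcal T(J)$ of trees of constant depth has *type* $(p,q)$ if whp every nonempty set $A\subseteq J$ of good items is served or satisfies
$$|A|^p\lesssim|J|\,\ell^q .$$

Type $(2,1)$ is easy to obtain. For each power of two $k\le|J|$, label $J$ using the trivial partition with budget $k$. Give the empty root a child which carries $Y_J$ and has the unlabeled items as leaves. Let $k\le|A|<2k$. If half of $A$ is unlabeled, then $A$ is served. Otherwise Lemma 4.1 gives $k/2\lesssim\ell|J|/k$.

The following step improves a given construction $\mathcal T$. A *$u$-class* is the set of all items with a given label $u$, and likewise for tuples of labels.

> **Algorithm 2: the tree $\mathcal T^+(J)$**
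>
> The root is empty. For every power of two $k\le|J|$, put $\alpha=k/\ell$ and build a child $x_k$ as follows. Every call of Lemma 4.1 uses the trivial partition with budget $k$, and $x_k$ carries all the sets bought for these trivial partitions.
>
> 1. Label $J$, obtaining labels $u_1$. The unlabeled items become leaves of $x_k$.
> 2. Label the items which have a $u_1$, obtaining $u_2$. The second partition consists of the $u_1$-classes, with budget $\alpha$.
> 3. For each power of two $d\le|J|$, label the items which have a $u_2$, obtaining $u_3$ (depending on $d$). The second partition consists of the $(u_1,u_2)$-classes, with budget $d$.
> 4. For each class $G$ of a second partition, give $x_k$ a child which carries $Y_G$. Its leaves are the items of $G$ left unlabeled by that call.
> 5. For each $u_1$-class $G$ and power of two $t\le|J|$, let $J'$ consist of all items whose label $u_2$ occurs at least $t$ times in $G$. Attach $\mathcal T(J')$ to $x_k$.
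> 6. For each $d$, each $(u_1,u_2)$-class $G$ and each power of two $\sigma\le|J|$, let $J''$ consist of all items whose label $u_3$ occurs at least $\sigma$ times in $G$. Attach $\mathcal T(J'')$ to $x_k$.

**Lemma 4.2.** *Let $\mathcal T$ have type $(p,q)$. Whp the following holds for every set $A\subseteq J$ of good items which $\mathcal T^+(J)$ does not serve. If $k\le|A|<2k$ for a power of two $k$, and $r=|J|/k$, then there are $t,d,\sigma\ge1$ with*
$$t\lesssim\frac r\alpha,\qquad d\sigma\lesssim t,\tag{4}$$
$$\Big(\frac{\alpha^2}d\Big)^p\lesssim\frac{r^2}t\,\ell^q,\qquad\Big(\frac{\alpha d}\sigma\Big)^p\lesssim\frac{rt}\sigma\,\ell^q.\tag{5}$$

*Proof.* The node $x_k$ costs $\lesssim k\omega$. Suppose every subset of $A$ with at least $k/2$ items were served by the subtree of some child of $x_k$. Serving repeatedly, we would cover at least $k/2$ items at cost $\lesssim k\omega$, and $A$ would be served. Hence there is $A_0\subseteq A$ with $|A_0|\ge k/2$ which no such subtree serves.

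By step 1, all of $A_0$ has a label $u_1$. At least half of $A_0$ has a label $u_2$. Otherwise one of its at most $\ell$ classes would contain at least $\alpha/4$ unlabeled items of $A_0$, and step 4 would serve $A_0$.

Choose powers of two $t,d$ such that $\gtrsim k$ items of $A_0$ lie in $(u_1,u_2)$-classes $G$ with
$$t\le|G|<2t,\qquad d\le|G\cap A_0|<2d.$$
Consider the labels $u_3$ for this $d$. In each such class at least half of $G\cap A_0$ has a label $u_3$, again by step 4. Among these items choose a set $A_1$ with $|A_1|\gtrsim k$ whose $(u_1,u_2,u_3)$-classes all have size in $[\sigma,2\sigma)$, for one power of two $\sigma$.

For each $i$, the set $A_1$ meets at most $\ell$ of the $u_i$-classes. It meets at most $2k/d$ of the $(u_1,u_2)$-classes. Repeatedly delete from $A_1$ the items in a $u_i$-class with fewer than $|A_1|/(5\ell)$ remaining items, or in a $(u_1,u_2)$-class with fewer than $d|A_1|/(10k)$. Here $|A_1|$ is the initial size. At most four fifths of the items are deleted, so some item $v$ survives. Every $u_i$-class with a survivor has $\gtrsim\alpha$ survivors, and every $(u_1,u_2)$-class with a survivor has $\gtrsim d$.

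By Lemma 4.1, every $u_i$-class has $\lesssim r$ items. In particular $\alpha\lesssim r$. The same lemma gives $t\lesssim1+r/\alpha$ and $\sigma\lesssim1+t/d$. Since $d<2t$, this proves (4).

Consider $J'$ for $t$ and the $u_1$-class of $v$. It is a union of $\lesssim r/t$ of the $u_2$-classes, so $|J'|\lesssim r^2/t$. The survivors in the $u_1$-class of $v$ have $\gtrsim\alpha/d$ different labels $u_2$. Each of these labels occurs at least $t$ times in that class and belongs to $\gtrsim\alpha$ survivors overall. So $|A_0\cap J'|\gtrsim\alpha^2/d$.

In the same way, consider $J''$ for $d$, $\sigma$ and the $(u_1,u_2)$-class of $v$. Then $|J''|\lesssim rt/\sigma$. The survivors in this class have $\gtrsim d/\sigma$ different labels $u_3$, so $|A_0\cap J''|\gtrsim\alpha d/\sigma$.

Neither $\mathcal T(J')$ nor $\mathcal T(J'')$ serves $A_0$, and (5) follows. ∎

*Proof of Proposition 4.1.* We apply Algorithm 2 twice. For type $(2,1)$, the first inequality in (5) together with (4) gives
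$$\alpha^4\lesssim r^2\ell\,d^2/t\lesssim r^3\ell/\alpha .$$
Substituting $\alpha=k/\ell$ and $r=|J|/k$ gives $k^8\lesssim|J|^3\ell^6$. So $\mathcal T^+$ has type $(8/3,2)$.

For a set which $\mathcal T^{++}$ does not serve, the cubes of (5) read
$$\alpha^{16}\lesssim r^6\ell^6d^8t^{-3},\qquad\alpha^8\lesssim r^3\ell^6t^3\sigma^5d^{-8}.$$
Multiply the 13th power of the first inequality by the 8th power of the second, and use (4):
$$\alpha^{272}\lesssim r^{102}\ell^{126}(d\sigma)^{40}t^{-15}\lesssim r^{102}\ell^{126}t^{25}\lesssim(r\ell)^{127}\alpha^{-25}.$$
Since $r\ell=|J|/\alpha$, we obtain
$$\alpha^{424}\lesssim n^{127}.\tag{6}$$

Now, for every power of two $k\in(\rho,n]$, build $\mathcal T^{++}$ on all items with $\omega=\rho b/k$. Join these trees under an empty root, and give the root also one leaf for each item. In the tree for $k$ we have $\alpha=k/\ell\gtrsim\rho$, which is incompatible with (6). So this tree serves every set of good items with size in $[k,2k)$.

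We serve the uncovered good items repeatedly. While their number lies in $[k,2k)$, we spend $\lesssim k\omega=\rho b$ in total. The last items, at most $2\rho$ of them, cost at most $b$ each. ∎

## 5 Trees for Hypergraph Cuts

A cut differs from a union in that the edges inside $C$ are free. We deal with them by a hierarchy of separators. Small clusters of the hierarchy are handled by Proposition 4.1, and large ones by recursion. Let $U$ be the vertex set of the hypergraph in Proposition 2.1.

### 5.1 Two Decompositions

The first step is the usual removal of sparse cuts, which was used for hypergraph bisection in [11].

**Lemma 5.1.** *One can compute $Y_0\subseteq E$ with $w(Y_0)\lesssim\rho\beta$ such that every $C$ with $\mathrm{cut}(C)\le\beta$ has the form $T\triangle C_0$, where $T$ is a union of components of $H-Y_0$ and $|C_0|\le|U|/\rho$.*

*Proof.* Put $\phi=\rho\beta/|U|$. As long as (F2), with unit vertex weights, finds a cut of ratio at most $\kappa\phi$ in a component, delete its edges. Charging the smaller side bounds the deleted weight by $\kappa\phi|U|\log_2n$. Afterwards all cuts within a component have ratio at least $\phi$. Let $T$ be the union of the components in which $C$ has the majority. Then $\phi|C\triangle T|\le\beta$. ∎

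The second step improves a separator locally, in the spirit of [19].

**Lemma 5.2.** *If $H[\Gamma]$ is connected and $|\Gamma|\ge2$, one can partition $\Gamma$ into sets of size at most $3|\Gamma|/4$ with the following property. Let $Z$ be the set of edges of $H[\Gamma]$ which cross the partition. For every $C\subseteq\Gamma$ with $|C|\le|\Gamma|/2$, the edges of $Z$ meeting $C$ have weight $O(\kappa)\,\mathrm{cut}_\Gamma(C)$.*

*Proof.* Start with the partition into singletons. Assign each edge of the current $Z$ to one of its vertices, and let $\nu(v)$ be the weight assigned to $v$. Call $R$ *improving* if $|R|\le3|\Gamma|/4$ and $\nu(R)>2\,\mathrm{cut}_\Gamma(R)$. Making $R$ a new class removes weight at least $\nu(R)-\mathrm{cut}_\Gamma(R)$ from $Z$ and adds at most $\mathrm{cut}_\Gamma(R)$. The integer $w(Z)$ decreases, so this can be done only polynomially often.

We test two candidates and stop when neither is improving:

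- the side with fewer vertices of the cut found by (F2) for the weights $\nu+1/|\Gamma|$;
- the set $\Gamma\setminus T$, where $T$ minimizes $\mathrm{cut}_\Gamma(T)+\nu(T)-\nu(\Gamma)|T|/(4|\Gamma|)$.

Nontrivial cuts have weight at least one. So at the end the first candidate has ratio at least $1/3$, and therefore $\min\{\nu(C),\nu(\Gamma\setminus C)\}\le3\kappa\,\mathrm{cut}_\Gamma(C)$ for all $C$.

Suppose $|C|\le|\Gamma|/2$ and $\nu(C)>16(1+3\kappa)\mathrm{cut}_\Gamma(C)$. Then $\nu(\Gamma\setminus C)\le3\kappa\,\mathrm{cut}_\Gamma(C)$, so the second objective is at most $-\nu(\Gamma)/16$ at $\Gamma\setminus C$. Its minimizer thus satisfies $|T|\ge|\Gamma|/4$ and $\mathrm{cut}_\Gamma(T)+\nu(T)\le\nu(\Gamma)/4$. This makes $\Gamma\setminus T$ improving, a contradiction.

Finally, the edges of $Z$ meeting $C$ have weight at most $\nu(C)+\mathrm{cut}_\Gamma(C)$. ∎

### 5.2 One Stage of the Construction

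A *stage* is given by a family $\mathcal P$ of disjoint vertex sets and numbers $s,b_0$. A set $C\subseteq\bigcup\mathcal P$ is *admissible* if

- $|C\cap P|\le s$ for all $P\in\mathcal P$;
- $\sum_{P}\mathrm{cut}_P(C)\le\beta$;
- the edges which meet some $C\cap P$ and are not contained in $P$ have total weight at most $b_0$.

A stage represents part of an admissible set $C$ by trees and passes the rest to stages with smaller $s$. The construction does not depend on $C$.

Decompose every $P$ recursively down to singletons. A disconnected set is split into its components, and a connected set by Lemma 5.2. The resulting sets, including $P$, are the *clusters*. The hierarchy has depth $O(\log n)$. For a subset $K$ of a cluster $\Gamma$ under consideration, let $N(K)$ be the set of edges which meet $K$ and are not contained in $\Gamma$.

Following the majority labeling of [18], call $\Gamma$ *full* if $|C\cap\Gamma|>|\Gamma|/2$. The maximal full clusters are disjoint, cover $C$, and have size at most $2s$. Let $D$ be the union of the sets $N(C\cap\Gamma)$ over these clusters.

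An edge of $D$ is either counted in $b_0$, or it meets $C$ and crosses the partition of a cluster which is not full. Lemma 5.2, summed over the hierarchy, gives
$$w(D)\le b:=b_0+O(\beta\log^2n).$$

Round each value $\mathrm{cut}_\Gamma(C)$ up to a number $\pi=2^j\beta/n$ with integer $j\ge0$. We treat the $O(\log^2n)$ pairs of a depth and a value $\pi$ separately. Fix such a pair. The *candidates* are the clusters of this depth with at most $2s$ vertices, and they are disjoint. Let $\mathcal A$ be the set of maximal full candidates with rounded value $\pi$. Then
$$|\mathcal A|\,\pi\le2\beta.\tag{7}$$
A candidate is *small* if it has at most $\rho$ vertices, and *large* otherwise.

**Small candidates.** Call two vertices of $\Gamma$ equivalent if no set $R$ with $\mathrm{cut}_\Gamma(R)\le\pi$ separates them. The equivalence classes, computable by (F1), are our atoms. They arise from $\Gamma$ by fewer than $|\Gamma|$ splits of one piece along such a set $R$. Each split increases the sum of the cuts of the pieces by at most $2\pi$. Hence the atoms $W\subseteq\Gamma$ satisfy $\sum_W\mathrm{cut}_\Gamma(W)\le2\pi\rho$.

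Apply Proposition 4.1 with the atoms as items and the sets $N(W)$. Add to every leaf the edges of $H[\Gamma]$ cut by its atom. This gives a purchase tree. For small $\Gamma\in\mathcal A$, the set $C\cap\Gamma$ is a union of good atoms. By (7), the union of all these sets is represented at cost $\lesssim\rho b$.

**Large candidates.** There are at most $n/\rho\le\rho^3$ large candidates. Here we cannot pay for the atoms one by one. We look instead for subsets $K\subseteq\Gamma$, called *cores*, which contain almost all of $C\cap\Gamma$ and for which $N(K)$ is affordable.

> **Algorithm 3: Shrink$(\mathcal C,X,F_0,\mu)$**
>
> The input is a family $\mathcal C$ of candidates $\Gamma$, each with a core $K$, a set $X$ of edges, and numbers $F_0,\mu>0$. For $F=F_0/2^i$, $i=0,\dots,\lceil2\log_2n\rceil$:
>
> 1. Using (F1), replace each core $K$ by a set $K'\subseteq K$ which minimizes
> $$\frac{\mathrm{cut}_K(K')}\pi+\frac{w(N(K')\setminus X)}F+\lambda\frac{|K\setminus K'|}{|\Gamma|}.$$
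> 2. Add to $X$ every edge which lies in more than $\lambda|\mathcal C|F/\mu$ of the sets $N(K')\setminus X$.

Comparison with $K'=\emptyset$ shows that
$$\mathrm{cut}_K(K')\le\lambda\pi,\qquad w(N(K')\setminus X)\le\lambda F.\tag{8}$$
So every round adds weight at most $\mu$ to $X$.

We say that $\Gamma\in\mathcal A\cap\mathcal C$ *sticks at* $F$ if this is the first round after which $w(N(C\cap K')\setminus X)>F/2$. Its *selected core* is the core of that round, or of the last round if it never sticks.

**Lemma 5.3.** *At most $2\lambda|\mathcal C|b/\mu$ candidates stick at any given $F$. If the initial core $K$ of $\Gamma\in\mathcal A\cap\mathcal C$ satisfies $w(N(C\cap K)\setminus X)\le F_0$, then the selected core misses $O(|\Gamma|\log n/\lambda)$ vertices of $C\cap K$.*

*Proof.* A candidate which sticks at $F$ has weight more than $F/2$ in $D\cap N(K')\setminus X$. Each edge lies in at most $\lambda|\mathcal C|F/\mu$ of these sets, and $w(D)\le b$. This gives the first claim.

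Every round up to and including the selected one starts with $w(N(C\cap K)\setminus X)\le F$. Also $\mathrm{cut}_K(C)\le\pi$. Replacing $K'$ by $K'\cup(C\cap K)$ therefore increases the first two terms of the objective by at most $2$ in total. By minimality, $\lambda|(C\cap K)\setminus K'|/|\Gamma|\le2$. Now sum over the rounds. ∎

We use Algorithm 3 on two levels.

*First run.* Run it on all large candidates, with $K=\Gamma$, $X=\emptyset$, $F_0=b$ and $\mu=\rho b$. Let $Y$ be the final set $X$, so that $w(Y)\lesssim\rho b$. Let $K_F(\Gamma)$ be the core and $N_F(\Gamma)=N(K_F(\Gamma))\setminus X$ at the end of round $F$.

*Groups.* For every $F$, sample each edge independently with probability $\min\{1,c\,w_e\log n/F\}$. A sampled edge $e$ defines the group $\{\Gamma:e\in N_F(\Gamma)\}$, which has at most $\lambda\rho^2F/b$ members by step 2. By (8) and the Chernoff bound, the following hold whp.

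- Every candidate lies in $\lesssim\lambda$ groups.
- For every $F$, there are $\lesssim b/F$ sampled edges in $D$.
- Every candidate which sticks at $F$ lies in a group for $F$ defined by an edge of $D$. In the analysis we assign it to one such group.

*Second runs.* On every group for $F$, run Algorithm 3 with the cores $K_F(\Gamma)$, $X=Y$, $F_0=F$ and $\mu=\rho F$.

For large $\Gamma\in\mathcal A$, let $K^*(\Gamma)$ be the selected core in the run of its assigned group. If $\Gamma$ never sticks in the first run, let $K^*(\Gamma)$ be its selected core there. The hypothesis of Lemma 5.3 holds in the first run since $w(D)\le b$. It holds in the second run since $\Gamma$ did not stick before round $F$. Hence
$$|(C\cap\Gamma)\setminus K^*(\Gamma)|=O(s\log n/\lambda)\le s/\sqrt\lambda.\tag{9}$$

Let $X_\Gamma$ be the set of edges of $H[\Gamma]$ cut by any core of $\Gamma$ in any run. An edge cut by $K'\subseteq K$ is contained in $K$ or is cut by $K$. Since $\Gamma$ takes part in $\lesssim\lambda$ rounds, (8) gives $w(X_\Gamma)\lesssim\lambda^2\pi$. The *cells* of $\Gamma$ are the classes of vertices which lie in exactly the same cores.

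*The trees.* Apply Proposition 2.1 recursively to every $H[\Gamma]$, with $\pi$ in place of $\beta$. Pad with empty trees so that all large candidates have equally many trees $\mathcal T_j^\Gamma$. For each $j$, build the following tree.

- The root carries $Y$.
- The root has one child for each run, which carries the edges outside $Y$ bought in that run.
- The node of a run has one child for each core $K\subseteq\Gamma$ of that run. This child carries $X_\Gamma$ and the part of $N(K)$ not carried above it.
- Below the node of $K$ hangs a copy of $\mathcal T_j^\Gamma$. A leaf of the copy with atom $W$ gets children without edges, whose atoms are the sets $W\cap P$ for the cells $P\subseteq K$.

Branches without atoms are discarded. Any two atoms are equal or disjoint. An edge cut by $W\cap P$ lies in $N(K)$, lies in $X_\Gamma$, or is an edge of $H[\Gamma]$ cut by $W$. So this is a purchase tree.

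For every large $\Gamma\in\mathcal A$, use the recursive representation of $C\cap\Gamma$ below the node of $K^*(\Gamma)$. Intersection distributes over symmetric differences. Hence our trees together represent $\bigcup_\Gamma (C\cap K^*(\Gamma))$.

We bound the cost of the top three levels. For each $F$ we use $\lesssim b/F$ groups, and the node of each costs $\lesssim\rho F$. By Lemma 5.3, at most $2\lambda^2\rho$ members of a group stick in any round, and by (8) each pays at most $\lambda F$ for $N(K)$. In any run, the candidates which never stick pay at most $n\cdot\lambda F_0/n^2\le F_0$ together. The sets $X_\Gamma$ cost $\lesssim\lambda^2\beta$ by (7). The total is
$$\lesssim\lambda^3\rho b.\tag{10}$$
If the recursive representations cost at most $\Lambda\pi$ each, they add at most $2\Lambda\beta$ by (7).

**The remainder.** It remains to represent $C'=\bigcup_\Gamma\big((C\cap\Gamma)\setminus K^*(\Gamma)\big)$, where $\Gamma$ runs over the large members of $\mathcal A$. We start a new stage whose family consists of the cells of all large candidates.

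For a cell $P$, the set $C'\cap P$ is empty or equals $C\cap P$. So the cuts of $C'$ inside the cells sum to at most $\beta$. An edge which meets $C'\cap P$ and is not contained in $P$ lies in $D$, or in $X_\Gamma$ for some $\Gamma\in\mathcal A$. Together with (9), this shows that $C'$ is admissible with
$$s'=s/\sqrt\lambda,\qquad b_0'=b+(\log n)^{O(1)}\lambda^2\beta .$$

### 5.3 Putting the Stages Together

*Proof of Proposition 2.1.* Apply Lemma 5.1. The set $T$ is represented by the tree whose root carries $Y_0$ and whose atoms are the components of $H-Y_0$. Delete $Y_0$ from $H$, and add it to the root of every further tree. The cut of $C_0$ in $H-Y_0$ equals that of $C$. So $C_0$ is admissible for $\mathcal P=\{U\}$, $s=|U|/\rho$ and $b_0=0$.

We generate stages until $s<1$, where only the empty set is admissible. Every chain of stages has length $O(1/\varepsilon)$, and every stage has $O(\log^2n)$ successors. Hence there are $\lesssim1$ stages, and $b\lesssim\lambda^2\beta$ in all of them. The sets represented in these stages partition $C_0$.

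A recursive call is made on more than $\rho$ and at most $2|U|/\rho$ vertices. Since $\rho^4>8n$, such calls are nested at most twice. By induction over this depth, there are $\lesssim1$ trees, their depth is constant, and they are built in polynomial time. The bound for small candidates and (10) give cost $\lesssim\lambda^5\rho\beta$ in each tree. Every call uses fresh randomness, drawn after the sets $C$ and $D$ to which we apply it are determined. So all the required events hold simultaneously whp. ∎

## 6 Applications and Limits

**Hypergraph demands.** The cut of a second hypergraph is a balancing function. Theorem 3.1 therefore approximates the sparsest cut problem of [7] within $O(n^{3/10})$, for supply and demand hyperedges of any size.

**Covering problems.** Let $m$ sets of weighted elements be given, and let $h$ be an integer-valued monotone submodular function on families of these sets, with $h(\emptyset)=0$. We seek a family which attains the maximum $h_{\max}\ge1$ and whose union has minimum weight.

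**Corollary 6.1.** *This problem can be approximated within $O(m^{3/10}(1+\log h_{\max}))$ in randomized polynomial time.*

*Proof.* Take the sets as vertices and add a vertex $z$. Each element becomes a hyperedge consisting of $z$ and the sets which contain it. For $z\notin C$, the cut of $C$ is the weight of its union, and we put $\hat S(C)=\hat S(V\setminus C)=h(C)$. This function is submodular. For two sets of which exactly one contains $z$, the required inequality is $h(C\setminus C')+h(C'\setminus C)\le h(C)+h(C')$, which holds by monotonicity. The other cases are the submodularity of $h$.

Let $B$ be the family chosen so far. Apply Theorem 3.1 with $h(\cdot\mid B)$ in place of $h$, and add the result to $B$. The weight paid per unit of gain is $O(m^{3/10})\,\mathrm{OPT}/(h_{\max}-h(B))$. Summing the harmonic series gives the bound. ∎

If $h$ counts the covered blue elements, this is Red-Blue Set Cover, and the exponent $1/3$ of [9] drops to $3/10$.

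**Limits.** The choice $h(C)=\min\{|C|,k\}$ gives Minimum $k$-Union. Under the hypergraph Dense versus Random conjecture, this problem has no polynomial-time $m^{1/4-\delta}$-approximation for any $\delta>0$ [10]. If the conjecture holds for randomized algorithms, the reduction above shows that the exponent in Theorem 3.1 cannot be smaller than $1/4$. We do not know the optimal exponent between $1/4$ and $3/10$. The hidden constants of our construction are very large, and we make no claim about its practical performance.
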